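# On the Flows Fitted with Large Sinkhorn Couplings: Information Bounds and Schedule Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models are trained on noise/data pairs that are either drawn independently or rematched by an optimal transport (OT) solver in batches of size $n$. Zhang et al. (2025) raised $n$ to the millions to learn whether rematching can decisively help in high dimension $d$. We study this question for Gaussian noise, exact minimizers of the flow matching loss, and any data distribution with bounded support and total variance $\sigma^2$.

We show that every batch pairing rule yields trajectories within mean squared distance $\tilde O(\log n)$ of those of independent pairing, under a suitable joint law. The optimal loss and the curvature change by $\tilde O(\sigma\sqrt{\log n})$. Here $\tilde O$ hides only powers of $\log(e+d+\sigma^2)$. When $\sigma^2\le d$, removing curvature of order $d$ therefore takes $n=e^{\Omega(d)}$. These bounds follow from a more precise statement: up to an error governed by an explicit entropy deficit, a coupling acts as a shift of the noise schedule.

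For Sinkhorn couplings with relative regularization $\varepsilon$, the optimal noise predictor moves by at most $5/(4\varepsilon^2)$ in time-averaged mean square, for all $n$ and $d$. For nearly equidistant high-dimensional data, large enough $n$ and $\varepsilon$ of order $(\log n)^{-1/2}$ or zero, the deficit is negligible. Loss and curvature then both drop by $(1+o(1))\sigma\sqrt{2(1-\mathcal E)\log n}$, where $\mathcal E$ is the renormalized entropy of the coupling.

## 1 Introduction

Flow matching fits a velocity field to segments that join noise to data (Lipman et al., 2023; Liu et al., 2023). With independent pairs (I-FM), the resulting ODE has curved trajectories that are costly to integrate. Pairs drawn from the OT coupling would give straight ones. Pooladian et al. (2023) and Tong et al. (2024) approximate that coupling on mini-batches. Zhang et al. (2025) scale this approach to very large Sinkhorn couplings. They measure $\varepsilon$ in units of the standard deviation of the dot-product cost and report sharpness through a renormalized entropy $\mathcal E\in[0,1]$. They find clear gains in moderate dimension and a less conclusive picture on larger problems.

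**Comparing with exact OT.** Most existing theory lets $n\to\infty$ with the data distribution fixed. Pooladian et al. (2023) prove that loss and curvature vanish in that limit. Convergence rates are known for discrete targets (Boïté et al., 2026; Jeon, 2026) and under manifold and regularity assumptions (Fukumizu et al., 2026). Chen and Levine (2026) prove strict improvements in gradient variance and one-step error. On the negative side, Zhang et al. (2025, Proposition 1) bound $\mathrm{Var}(X_1\mid X_0)$ from below. That bound does not describe the fitted flow.

**Comparing with I-FM.** In practice $\log n\ll d$, so I-FM is the natural reference. A batch coupling carries at most $\log n$ nats of mutual information, but turning this into a statement about flows faces two obstacles. The optimal loss is not lower semicontinuous in the coupling (see Chambolle and Hertrich, 2026). Moreover, for multimodal data the I-FM field has no useful Lipschitz bound. The closest stability result we know, by Chewi et al. (2025), perturbs the target rather than the coupling and assumes a one-sided bound of this kind. We need no such assumption.

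Our contributions, all for Gaussian noise and boundedly supported data, are:

- A transport-entropy inequality for the trajectories, optimal loss and curvature of any coupling with finite mutual information (Theorem 1).
- A limit on what any batch pairing rule can achieve (Corollary 2).
- A bound with explicit constants on the velocity field of Sinkhorn couplings, uniform in $n$ and $d$ (Theorem 4).
- The exact first-order gain for nearly equidistant data and large enough batches (Theorem 5 and Corollary 6). It shows that Corollary 2 is sharp up to logarithms.

## 2 Background Material on Couplings and Flows

Let $\gamma=\mathcal N(0,\mathbf I_d)$. Let $\nu$ have bounded support in $\mathbb R^d$, mean zero and $\sigma^2:=\int|y|^2d\nu>0$. Centering is harmless, since a translation of $\nu$ changes neither the loss nor the curvature. Note that $\sigma$ is the standard deviation of $\langle x,y\rangle$ under $\gamma\otimes\nu$.

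We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$. The letter $C$ denotes universal constants. In particular, none depends on the support of $\nu$.

**Flows, loss and curvature.** Let $(X_0,X_1)\sim\pi$ be a coupling of $\gamma$ and $\nu$, and let $X_t=(1-t)X_0+tX_1$. Its *gain* and *information* are
$$w=\mathbb E\langle X_0,X_1\rangle,\qquad I=\mathrm{KL}(\pi\,\|\,\gamma\otimes\nu).$$
The flow matching loss is minimized by $v^\pi_t(x)=\mathbb E[X_1-X_0\mid X_t=x]$, with optimal value
$$\mathcal L(\pi)=\int_0^1\|X_1-X_0-v^\pi_t(X_t)\|^2dt.$$

A *flow of $\pi$* is a process $Z$ with absolutely continuous paths such that $\dot Z_t=v_t^\pi(Z_t)$ for a.e. $t$ and $Z_t$ has the law of $X_t$. One always exists, by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Our results hold for each of them.

The curvature is $\kappa(Z)=\int_0^1\|\dot Z_t-(Z_1-Z_0)\|^2dt$. Expanding the squares gives, as in Liu et al. (2023),
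$$\kappa(Z)=2\,\mathbb E\langle Z_0,Z_1\rangle-2w-\mathcal L(\pi).\tag{1}$$
We write $\bar Z,\bar{\mathcal L},\bar\kappa$ for these objects when $\pi=\gamma\otimes\nu$.

**Batch couplings.** Draw $x_1,\dots,x_n\sim\gamma$ and $y_1,\dots,y_n\sim\nu$ independently. A *batch rule* maps them measurably to a matrix $\mathbf P\ge0$ with row and column sums $1/n$. It induces the law $\pi$ of $(x_i,y_j)$, where $(i,j)\sim\mathbf P$. With $H$ the Shannon entropy, its renormalized entropy is $\mathcal E=\mathbb EH(\mathbf P)/\log n-1$.

Uniform indices would give $\gamma\otimes\nu$, so data processing yields
$$I\le\mathbb E\sum_{ij}P_{ij}\log(n^2P_{ij})=(1-\mathcal E)\log n.\tag{2}$$
The *Sinkhorn coupling* $\pi_{n,\varepsilon}$ uses the matrix that maximizes $\sum P_{ij}\langle x_i,y_j\rangle+\varepsilon\sigma H(\mathbf P)$. For $\varepsilon=0$ it uses an optimal permutation.

**Shifted I-FM.** For independent $G\sim\gamma$ and $Y\sim\nu$, the law of $Y$ given $G+sY=u$ is
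$$\nu_{s,u}(dy)=\exp\big(s\langle u,y\rangle-\tfrac{s^2}2|y|^2-\psi_s(u)\big)\,\nu(dy).$$
Its mean $m_s(u)$ is the I-FM denoiser. The normalizer $\psi_s$ is convex, with $\nabla\psi_s=s\,m_s$. The process $\bar U_s=(1+s)\bar Z_{s/(1+s)}$ has the law of $G+sY$ at time $s$ and solves $\frac{d}{ds}\bar U_s=m_s(\bar U_s)$.

For $a\ge0$ and $r=t/(1-t)$, define
$$\bar Z^a_t=(1-t)\,\bar U_{a+r},\qquad \bar v^a_t(x)=\frac{m_{a+r}\big(x/(1-t)\big)-x}{1-t}.$$
This is the I-FM model run with its signal-to-noise amplitude raised by $a$. It needs no retraining, and $a=0$ is I-FM itself.

## 3 Comparing Any Coupling with the Independent One

**The deficit of a coupling.** For $a\ge0$, set
$$\delta_a:=\mathrm{KL}\big(\mathrm{Law}(X_0-aX_1,X_1)\,\|\,\gamma\otimes\nu\big)=I-aw+\tfrac12a^2\sigma^2 .$$
Thus $\delta_0=I$. If $w\ge0$, the best shift is $a=w/\sigma^2$. It gives $\delta_a=I-w^2/(2\sigma^2)$, the deficit in the classical inequality $w\le\sigma\sqrt{2I}$. For a batch rule, (2) gives
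$$\delta_a\le\hat\delta_a:=(1-\mathcal E)\log n-aw+\tfrac12a^2\sigma^2,$$
which can be estimated from the solver's output before any training.

**Theorem 1.** *Let $\pi$ couple $\gamma$ with a centered, boundedly supported $\nu$. Let $a\ge0$, let $0<\delta<\infty$ satisfy $\delta\ge\delta_a$, and put $\Lambda=\log\big(e+(d+\sigma^2)/\delta\big)$. Every flow $Z$ of $\pi$ can be realized jointly with $\bar Z$ so that*

1. $\mathbb E\sup_{0\le t\le1}|Z_t-\bar Z^a_t|^2\le C\delta\Lambda$;
2. $\mathbb E|Z_0-\bar Z_0|^2+\mathbb E|Z_1-\bar Z_1|^2\le C\delta\Lambda^2$;
3. $\big|\mathcal L(\pi)-(\bar{\mathcal L}-w)\big|+\big|\kappa(Z)-(\bar\kappa-w)\big|\le C\sigma\sqrt\delta\,\Lambda^{3/2}$.

The norms are not normalized, and $\mathbb E|Z_0|^2=d$. When the deficit is small, the flow follows I-FM on a shifted schedule and has nearly the same joint law of noise and sample. Loss and curvature then each drop by about $w$. The proof is in Appendices A.1 and A.2.

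**A limit on all batch rules.** Take $a=0$ and $\delta=\log n$, and use $|w|\le\sigma\sqrt{2I}$.

**Corollary 2.** *For $\nu$ as in Theorem 1 and any batch rule of size $n\ge2$, put $\Lambda=\log(e+(d+\sigma^2)/\log n)$. Every flow $Z$ of the induced coupling can be realized jointly with $\bar Z$ so that*
$$\mathbb E\sup_t|Z_t-\bar Z_t|^2\le C\Lambda\log n,\qquad|\mathcal L(\pi)-\bar{\mathcal L}|+|\kappa(Z)-\bar\kappa|\le C\sigma\Lambda^{3/2}\sqrt{\log n}.$$
*If $\sigma^2\le d$, changing the loss or the curvature by $\zeta d$ therefore requires $n\ge e^{c(\zeta)d}$, where $c(\zeta)>0$ depends only on $\zeta>0$.*

This covers every cost function, PCA projection and learned pairing rule.

**Why no regularity is needed.** The bound on trajectories rests on the following lemma.

**Lemma 3.** *For $s>0$, $u,u'\in\mathbb R^d$ and any probability measure $q\ll\nu$ with mean $m_q$,*
$$s\,\langle m_q-m_s(u'),\,u-u'\rangle\ge-\mathrm{KL}(q\,\|\,\nu_{s,u}).$$

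*Proof.* We have
$$0\le\mathrm{KL}(q\|\nu_{s,u'})=\mathrm{KL}(q\|\nu_{s,u})+s\langle u-u',m_q\rangle-\psi_s(u)+\psi_s(u').$$
Convexity gives $\psi_s(u)-\psi_s(u')\ge s\langle m_s(u'),u-u'\rangle$. ∎

Up to the factor $s$, the denoiser of any coupling is thus an approximate subgradient of the convex I-FM potential. Run from data toward noise, the two ODEs obey the contraction argument for monotone operators (Brezis, 1973), with an error measured in nats. The loss needs a separate multiscale argument, because close trajectories need not have close velocities.

## 4 Sinkhorn Couplings in High Dimension

**Velocity fields.** The relative regularization $\varepsilon$ turns out to control the Fisher information of $\pi_{n,\varepsilon}$ at every batch size. This lets us compare the fields themselves.

**Theorem 4.** *For $\nu$ as in Theorem 1, any $n$, $\varepsilon>0$ and $a\ge0$, the coupling $\pi=\pi_{n,\varepsilon}$ satisfies*
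$$\int_0^1t^2\,\|v^\pi_t(X_t)-\bar v^a_t(X_t)\|^2dt\le\frac54\Big(\frac{w}{\varepsilon\sigma}-2aw+a^2\sigma^2\Big).$$
*For $a=0$ the right side is at most $\frac5{4\varepsilon}\min\{1/\varepsilon,\sqrt{2I}\}$. For $a=1/(\varepsilon\sigma)$ it is at most $\frac5{4\varepsilon}\sqrt{2\delta_a}$.*

The proof is in Appendix A.3. Since $\mathbb E[X_0\mid X_t]=X_t-t\,v^\pi_t(X_t)$, the left side is the mean squared difference between noise predictors.

As an illustration, Zhang et al. (2025, Table 3) report $\mathcal E=0.236$ on ImageNet-64 with $n=131072$ and $\varepsilon=0.1$. By (2), this coupling carries at most about $9$ nats. Identifying their empirical cost scale with $\sigma$, the bound for $a=0$ is about $53$ in total over $12288$ coordinates.

**When is the coupling a pure shift?** Biroli and Mézard (2026) observe that a Gaussian channel is the entropic OT plan between the data and its noised version. This suggests the shift $a=1/(\varepsilon\sigma)$ whenever the noised data resemble pure noise. We prove that this holds at finite $n$ when pairwise distances concentrate. Define
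$$\Theta=\Big(1-\min_{j\ne k}\frac{|y_j-y_k|^2}{2\sigma^2}\Big)_+,\qquad\theta=\mathbb E\Theta.$$
For example, if the coordinates of $\nu$ are i.i.d. from a fixed bounded law, Hoeffding's inequality gives $\theta=O(\sqrt{\log n/d})$.

**Theorem 5.** *Let $\nu$ be as in Theorem 1, $n\ge3$ and $\varepsilon\ge0$. Put $b=\min\{1/\varepsilon,\sqrt{2\log n}\}$ and $a=b/\sigma$. Then $\pi_{n,\varepsilon}$ satisfies*
$$\hat\delta_a\le C\Big(\sqrt\theta+\sqrt{\tfrac{\log\log n}{\log n}}\Big)\log n.\tag{3}$$
*If moreover $\varepsilon^{-2}\le2(1-\eta)\log n$ for some $\eta\in(0,1)$, then*
$$\hat\delta_a\le\frac{\theta}{2\varepsilon^2}+Cn^{-\eta^2/32}\log n.\tag{4}$$

**Corollary 6.** *Fix $c>0$ and $\lambda\ge0$. Let $d\to\infty$ with $\sigma^2\le d$, $\theta\le d^{-c}$ and $\varepsilon=\lambda/\sqrt{2\log n}$. Assume $n\ge d^c$ if $\lambda>1$, and $\log n\ge(\log d)^7$ if $\lambda\le1$. Then $\mathcal E\to1-\max(1,\lambda)^{-2}$, and every flow $Z$ of $\pi_{n,\varepsilon}$ satisfies*
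$$\bar\kappa-\kappa(Z)\ \sim\ \bar{\mathcal L}-\mathcal L(\pi_{n,\varepsilon})\ \sim\ \sigma\sqrt{2(1-\mathcal E)\log n}.$$

Both are proved in Appendix A.4. The threshold $\lambda=1$ is that of the random energy model (Derrida, 1981). Where both cases apply, the value $\mathcal E=0.1$ recommended by Zhang et al. keeps a fraction $\sqrt{0.9}\approx0.95$ of the gain of exact assignment.

**Sharpness.** Corollary 6 matches the second bound of Corollary 2 up to a factor $C\Lambda^{3/2}$. For the first bound, note that $\|Z_{1/2}\|^2-\|\bar Z_{1/2}\|^2=w/2$. Every joint law therefore has $\|Z_{1/2}-\bar Z_{1/2}\|\ge w/(2\sqrt d+2\sigma)$. In the setting of Corollary 6 with $\sigma^2\asymp d$, this is of order $\sqrt{\log n}$.

### Conclusion

With Gaussian noise and any bounded data, the information in a coupling limits how far it can move the exact flow away from I-FM. The part of that information explained by linear correlation acts as a schedule shift, which an I-FM model can reproduce without retraining. In the regime of Corollary 6, this shift accounts for the whole first-order effect of large Sinkhorn couplings.

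**Limitations.** The results concern exact couplings, exact minimizers and exact integration. They say nothing about FID, optimization or the iterates of few-step solvers. The upper bounds hold for all bounded data, but natural images are not nearly equidistant, and we do not claim Corollary 6 for them. For $\lambda\le1$, that corollary needs superpolynomial batches. We do not know the optimal powers of $\Lambda$.

## A Appendix

Write $Y=X_1$ and $N=X_0-aY$. Talagrand's inequality (1996) states that $W_2^2(\rho,\gamma)\le2\,\mathrm{KL}(\rho\|\gamma)$ for the cost $|x-x'|^2$. Applied conditionally on $Y$, it provides $G\sim\gamma$, independent of $Y$, with
$$\|N-G\|\le\sqrt{2\delta}.\tag{5}$$
Since $w-a\sigma^2=\mathbb E\langle N-G,Y\rangle$ and $G+aY=X_0+(G-N)$, it follows that
$$|w-a\sigma^2|\le\sigma\sqrt{2\delta},\qquad a\sigma\le\|G+aY\|\le\sqrt d+\sqrt{2\delta}.\tag{6}$$

Let $q_{s,u}$ be the law of $Y$ given $N+sY=u$, and let $\mu_s(u)$ be its mean. Put $\iota_s(u)=\mathrm{KL}(q_{s,u}\|\nu_{s,u})$. Let $\mathcal D(s)$ be the relative entropy of the law of $N+sY$ with respect to that of $G+sY$. The chain rule gives
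$$\mathcal D(s)+\mathbb E\,\iota_s(N+sY)=\delta_a.\tag{7}$$
Finally, set
$$\bar d=d+\sigma^2+\delta,\qquad r_0=\frac{\sqrt\delta}{\sigma},\qquad r_1=\frac{\bar d}{\sigma\sqrt\delta},$$
so that $0<\log(r_1/r_0)\le\Lambda$.

### A.1 Trajectories

**Proof of Theorem 1, part 1.** For $r\ge0$, let $U_{a+r}=(1+r)Z_{r/(1+r)}$. Then $U_s$ has the law of $N+sY$, and $\dot U_s=\mu_s(U_s)$ for a.e. $s\ge a$. Put $D_r=U_{a+r}-\bar U_{a+r}$, so that $Z_t-\bar Z_t^a=(1-t)D_{t/(1-t)}$.

By (5), we can couple $U_{a+r_1}$ and $\bar U_{a+r_1}$ with $\|D_{r_1}\|^2\le2\delta$. Draw each whole path conditionally on its value at that time. Lemma 3 gives, for a.e. $r$,
$$\frac{d}{dr}|D_r|^2\ge-\frac{2}{r}\,\iota_{a+r}(U_{a+r}).$$
Integrating backward from $r_1$ and using (7),
$$\mathbb E\sup_{r_0\le r\le r_1}|D_r|^2\le2\delta(1+\Lambda).$$

For early times, $\|\dot D_r\|\le2\sigma$. Hence $\big\|\sup_{r\le r_0}|D_r-D_{r_0}|\big\|\le2\sigma r_0=2\sqrt\delta$.

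For late times, let $t_1=r_1/(1+r_1)$, so that $1-t_1\le1/r_1$. The velocities of $Z$ and $\bar Z^a$ are distributed as conditional expectations of $Y-X_0$ and $Y-(G+aY)$. By (6), both have $L^2$ norm at most $C\sqrt{\bar d}$. Therefore
$$\Big\|\sup_{t\ge t_1}|Z_t-\bar Z^a_t|\Big\|\le\frac{\sqrt{2\delta}+C\sqrt{\bar d}}{r_1}\le C\sigma\sqrt{\delta/\bar d}\le C\sqrt\delta.\tag{8}$$
The three ranges together prove part 1. ∎

The next lemma shows that I-FM barely moves during the interval that the shift skips.

**Lemma 7.** *For $0<s<a$, we have $\|m_s(G+sY)\|\le\min\{\sigma,\sqrt{2\delta}/(a-s)\}$.*

*Proof.* Let $V=G+sY$ and $M=m_s(V)=\mathbb E[Y\mid V]$, so that $\|M\|\le\sigma$. Take $Y'\sim\nu$ independent of everything else. Then $V'=X_0+sY'$ has the law of $V$.

By convexity, $s\langle V'-V,M\rangle\le\psi_s(V')-\psi_s(V)$, and the right side has mean zero. Hence $\mathbb E\langle X_0,M\rangle=\mathbb E\langle V',M\rangle\le\mathbb E\langle V,M\rangle$. By (5),
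$$(a-s)\|M\|^2=\mathbb E\langle G+aY-V,M\rangle\le\mathbb E\langle G+aY-X_0,M\rangle\le\sqrt{2\delta}\,\|M\|.\qquad∎$$

**Proof of Theorem 1, part 2.** Integrating Lemma 7 and bounding $a\sigma$ by (6) gives
$$\int_0^a\|m_s(G+sY)\|\,ds\le C\sqrt\delta\,\Lambda,\qquad\int_0^a\|m_s(G+sY)\|^2ds\le2\sigma\sqrt{2\delta}.\tag{9}$$
Since $Z_0-\bar Z_0=D_0+(\bar U_a-\bar U_0)$, we obtain $\|Z_0-\bar Z_0\|\le C\sqrt\delta\Lambda$. Since $\bar Z_1^a=\bar Z_1$, (8) bounds $\|Z_1-\bar Z_1\|$. ∎

The middle bound in (8) also gives
$$|\mathbb E\langle Z_0,Z_1\rangle-\mathbb E\langle\bar Z_0,\bar Z_1\rangle|\le\sigma\|Z_0-\bar Z_0\|+\sqrt d\,\|Z_1-\bar Z_1\|\le C\sigma\sqrt\delta\,\Lambda.\tag{10}$$

### A.2 Loss and Curvature

Let $R(s)=\|Y-\mu_s(N+sY)\|^2$ and $\bar R(s)=\|Y-m_s(G+sY)\|^2$. Both lie in $[0,\sigma^2]$. The main estimate says that noise which depends weakly on the signal leaves the Bayes error nearly unchanged, on average over $s$.

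**Proposition 8.** *For $S>0$ and $[p,q]\subset[S,2S]$,*
$$\Big|\int_p^q(R-\bar R)\,ds\Big|\le C\sigma\sqrt{\delta\log(e+S^2\sigma^2/\delta)}.$$

*Proof.* Replacing $Y$ by $SY$, we may take $S=1$. We may also assume $\sigma^2\ge16\delta$, since otherwise the trivial bound $\sigma^2$ suffices. Let $K$ be the largest integer with $4^K\delta\le\sigma^2$. Then
$$2^k\delta\le2^{-k}\sigma^2\quad(k\le K),\qquad2^{-K}\sigma^2\le2\sigma\sqrt\delta.\tag{11}$$

Let $B$ be a Brownian motion independent of $(N,G,Y)$, and set
$$N_\alpha=e^{-\alpha}\Big(N+\sqrt2\int_0^\alpha e^udB_u\Big).$$
Define $G_\alpha$ from $G$ in the same way. These are Ornstein–Uhlenbeck processes, with generator $\Omega=\Delta-\langle x,\nabla\rangle$ and semigroup $T_\alpha$.

Let $\xi_\alpha$ be the gradient of the log-density, relative to $\gamma$, of the law of $N_\alpha$ given $Y$, evaluated at $N_\alpha$. Put $J(\alpha)=\|\xi_\alpha\|^2$. We use three standard facts (Bakry et al., 2014), conditionally on $Y$:

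- $J$ is nonincreasing and $\int_0^\infty J=\delta_a\le\delta$.
- $\nabla T_\alpha=e^{-\alpha}T_\alpha\nabla$.
- For $\alpha>0$ and $f(x,y)$ with bounded first and second $x$-derivatives, $\mathbb E\,\Omega f(N_\alpha,Y)=-\mathbb E\langle\xi_\alpha,\nabla f(N_\alpha,Y)\rangle$.

*Step 1: a little extra observation makes the I-FM denoiser nearly optimal.* Define
$$V_{s,\alpha}=N_\alpha+se^\alpha Y,\qquad A_{s,\alpha}=m_{se^\alpha}(V_{s,\alpha}),\qquad M_{s,\alpha}=\mathbb E[Y\mid V_{s,u},\,u\le\alpha],$$
and $\chi_s(\alpha)=\|M_{s,\alpha}-A_{s,\alpha}\|^2$.

Observing $V_{s,\cdot}$ is equivalent to observing $N+sY$ and the process $O_\alpha=B_\alpha+\int_0^\alpha\sqrt2se^uY\,du$. In the observation filtration, $O$ has the bounded drift $\sqrt2se^\alpha M_{s,\alpha}$. If $(N,Y)$ had law $\gamma\otimes\nu$, Bayes' formula would give the posterior $\nu_{se^\alpha,V_{s,\alpha}}$, and hence the drift $\sqrt2se^\alpha A_{s,\alpha}$. Girsanov's theorem and data processing therefore give
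$$\int_0^\infty s^2e^{2\alpha}\chi_s(\alpha)\,d\alpha\le\delta.$$
This is a conditional form of the mismatched estimation formula of Verdú (2010).

By averaging over $\alpha$ and using (11), we can choose $\alpha_k\in[2^{-k},2^{1-k}]$ for $1\le k\le K$ such that
$$\int_{e^{-2}}^2\chi_s(\alpha_k)\,ds\le C2^k\delta\le C2^{-k}\sigma^2.\tag{12}$$

*Step 2: on average over $s$, the extra observation reveals little.* Let $R_\alpha(s)=\|Y-M_{s,\alpha}\|^2\le\sigma^2$. By orthogonality,
$$\|Y-A_{s,\alpha}\|^2=R_\alpha(s)+\chi_s(\alpha).$$
Put $s'=se^{-2\alpha}$. Then $V_{s',\alpha}=e^{-\alpha}(N+sY+\sqrt2\int_0^\alpha e^udB_u)$ is a function of $N+sY$ and independent noise. Hence $R(s)\le\|Y-A_{s',\alpha}\|^2$, and
$$\|M_{s,\alpha}-M_{s,0}\|^2=R(s)-R_\alpha(s)\le R_\alpha(s')-R_\alpha(s)+\chi_{s'}(\alpha).$$
Integrate against $ds/s$ over $[1,2]$. The difference $R_\alpha(s')-R_\alpha(s)$ telescopes to at most $2\alpha\sigma^2$. With (12), we get
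$$\int_1^2\|A_{s,\alpha_k}-M_{s,0}\|^2ds+\int_1^2\Big|R(s)-\|Y-A_{s,\alpha_k}\|^2\Big|\,ds\le C2^{-k}\sigma^2.\tag{13}$$

*Step 3: an identity for the error of the I-FM denoiser.* Define
$$\phi_s(x,y)=\log\int\exp\big(s\langle x,y'-y\rangle-\tfrac{s^2}2|y'-y|^2\big)\,\nu(dy').$$
This is minus the information density of the Gaussian channel (compare Venkat and Weissman, 2012). It is convex in $x$, with bounded first and second $x$-derivatives, and $\nabla\phi_s(x,y)=s(m_s(x+sy)-y)$. The operator $s\partial_s+\Omega$ annihilates the integrand. Hence
$$|\nabla\phi_s|^2=-s\,\partial_s\phi_s-\Omega\phi_s.\tag{14}$$

We control the last term by chaining over the scales $\alpha_k$. Let $g_k(s)=\mathbb E\,\Omega\phi_{se^{\alpha_k}}(N_{\alpha_k},Y)$. For any $0<\alpha\le\alpha_k$, the Markov property and the facts listed above give
$$g_k(s)=\mathbb E\,\Omega T_{\alpha_k-\alpha}\phi_{se^{\alpha_k}}(N_\alpha,Y)=-se^\alpha\,\mathbb E\langle\xi_\alpha,A_{s,\alpha_k}-Y\rangle.$$
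Use $\alpha=\alpha_k$ for both $g_k$ and $g_{k-1}$. For $s\in[1,2]$ and $2\le k\le K$, this yields
$$|g_k(s)-g_{k-1}(s)|\le C\sqrt{J(\alpha_k)}\,\|A_{s,\alpha_k}-A_{s,\alpha_{k-1}}\|.$$
Likewise, $|g_1(s)|\le C\sqrt{J(\alpha_1)}\,\|A_{s,\alpha_1}-Y\|$.

Since $J$ is nonincreasing, $\sum_k2^{-k}J(\alpha_k)\le2\int_0^\infty J\le2\delta$. By (13) and Cauchy–Schwarz,
$$\int_1^2|g_K|\,ds\le C\sigma\sum_{k=1}^K\sqrt{2^{-k}J(\alpha_k)}\le C\sigma\sqrt{K\delta}.\tag{15}$$

*Step 4: integration in $s$.* Fix $\alpha=\alpha_K$ and let
$$F(s)=\mathbb E\phi_{se^\alpha}(N_\alpha,Y)-\mathbb E\phi_{se^\alpha}(G_\alpha,Y).$$
The pair $(G_\alpha,Y)$ has law $\gamma\otimes\nu$, so $\mathbb E\,\Omega\phi_{se^\alpha}(G_\alpha,Y)=0$. Thus (14) gives
$$s^2e^{2\alpha}\big(\|Y-A_{s,\alpha}\|^2-\bar R(se^\alpha)\big)=-sF'(s)-g_K(s).\tag{16}$$
By (5), $\|N_\alpha-G_\alpha\|\le\sqrt{2\delta}$. Applying the convexity of $\phi$ at $N_\alpha$ and at $G_\alpha$ shows that, on $[1,2]$,
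$$|F(s)|\le C\sqrt{\delta\,(\sigma^2+\chi_s(\alpha))}.$$

If $q-p\le2^{1-K}$, the proposition follows from (11). Otherwise, (12) provides $p'\in[p,p+2^{-K}]$ and $q'\in[q-2^{-K},q]$ at which $\chi_s(\alpha)\le C\sigma^2$. Integration by parts, with (12) for the interior term, gives $|\int_{p'}^{q'}F'(s)\,ds/s|\le C\sigma\sqrt\delta$. By (15) and (16),
$$\Big|\int_{p'}^{q'}\big(\|Y-A_{s,\alpha}\|^2-\bar R(se^\alpha)\big)\,ds\Big|\le C\sigma\sqrt{K\delta}.$$

Now replace $\|Y-A_{s,\alpha}\|^2$ by $R(s)$ using (13). Replace $\bar R(se^\alpha)$ by $\bar R(s)$ through a change of variables, and replace $[p',q']$ by $[p,q]$. Each replacement costs at most $C2^{-K}\sigma^2\le C\sigma\sqrt\delta$. Since $K\le\log(\sigma^2/\delta)$, the proposition follows. ∎

**Proof of Theorem 1, part 3.** We have $X_1-X_0=(Y-X_t)/(1-t)$, and $r=t/(1-t)$ satisfies $dr=dt/(1-t)^2$. Hence
$$\mathcal L(\pi)=\int_a^\infty R\,ds,\qquad\bar{\mathcal L}=\int_0^\infty\bar R\,ds.$$
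Split $\int_a^\infty(R-\bar R)\,ds$ into three ranges.

- The range $s\le r_0$ contributes at most $\sigma^2r_0=\sigma\sqrt\delta$.
- For $s\ge r_1$, the estimator $u/s$ and (5) give $R,\bar R\le C\bar d/s^2$. This range contributes at most $C\sigma\sqrt\delta$.
- The rest is covered by at most $C\Lambda$ intervals $[S,2S]$ with $S^2\sigma^2/\delta\le(\bar d/\delta)^2$. By Proposition 8, each contributes at most $C\sigma\sqrt{\delta\Lambda}$.

Next, $\bar R(s)=\sigma^2-\|m_s(G+sY)\|^2$. By (6) and (9), $|\int_0^a\bar R\,ds-w|\le C\sigma\sqrt\delta$. This proves the bound on the loss.

Finally, (1) gives
$$\kappa(Z)-\bar\kappa+w=2\big(\mathbb E\langle Z_0,Z_1\rangle-\mathbb E\langle\bar Z_0,\bar Z_1\rangle\big)-\big(\mathcal L(\pi)-\bar{\mathcal L}+w\big),$$
and (10) completes the proof. ∎

### A.3 The Velocity Field of a Sinkhorn Coupling

For $\mathbf S\in\mathbb R^{n\times n}$, let
$$\Phi(\mathbf S)=\max_{\mathbf P}\sum_{ij}P_{ij}\big(S_{ij}-\log(n^2P_{ij})\big),$$
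where $\mathbf P\ge0$ has row and column sums $1/n$. The maximizer has the form $P_{ij}=e^{S_{ij}-f_i-g_j}$. It is smooth in $\mathbf S$ by the implicit function theorem, and it equals $\nabla\Phi$. The Sinkhorn rule takes $S_{ij}=\beta\langle x_i,y_j\rangle$ with $\beta=1/(\varepsilon\sigma)$.

**Lemma 9.** *(a) Along any direction $\dot{\mathbf S}$, we have $\sum\dot P_{ij}^2/P_{ij}=\sum\dot P_{ij}\dot S_{ij}$.*

*(b) For each $i$, the matrix $Q^i_{jk}=\partial P_{ij}/\partial S_{ik}$ is symmetric, has zero row sums, and satisfies $Q^i_{jk}\le P_{ij}\mathbf 1_{j=k}$.*

*Proof.* We have $\dot P_{ij}=P_{ij}(\dot S_{ij}-\dot f_i-\dot g_j)$, and $\dot{\mathbf P}$ has zero row and column sums. This gives (a).

The matrix $Q^i$ is a diagonal block of $\nabla^2\Phi$, so it is symmetric. Its sums vanish because $\sum_jP_{ij}$ is constant.

Now perturb only $S_{ik}$, at unit speed. Label the rows by $\dot f$ and the columns by $-\dot g$. By the marginal constraints, every label except that of row $i$ is at most a weighted average, with positive weights, of the labels on the other side. By the maximum principle, row $i$ has the largest label. Thus $\dot f_i+\dot g_j\ge0$ for all $j$, which proves (b). ∎

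**Proof of Theorem 4.**

*Step 1: Fisher information.* By exchangeability, $\pi$ has density
$$h(x,y)=n^2\,\mathbb E[P_{11}\mid x_1=x,\,y_1=y]$$
relative to $\gamma\otimes\nu$. Lemma 9(b) gives $\sum_k|Q^i_{jk}|\le2P_{ij}$. Since the data are bounded, $h$ is therefore positive and $C^1$ in $x$, and $\nabla_x\log h$ is bounded.

Put $\xi=\nabla_x\log h(X_0,Y)$. Jensen's inequality, Lemma 9(a) and Gaussian integration by parts give, in that order,
$$\|\xi\|^2\le n\,\mathbb E\sum_j\frac{|\nabla_{x_1}P_{1j}|^2}{P_{1j}}\le n\beta\,\mathbb E\sum_j\langle\nabla_{x_1}P_{1j},y_j\rangle=\beta w.$$
Integration by parts also gives $\mathbb E\langle\xi,Y\rangle=w$. The score of $N$ given $Y$, relative to $\gamma$, is $\xi-aY$. Its second moment satisfies
$$J_a:=\|\xi-aY\|^2\le\beta w-2aw+a^2\sigma^2.\tag{17}$$
By (7) and the Gaussian log-Sobolev inequality, $0\le\mathcal D(s)\le\delta_a\le J_a/2$.

*Step 2: entropy production.* Let $p_s$ and $\bar p_s$ be the densities of $N+sY$ and $G+sY$. Put $\ell_s=\log(p_s/\bar p_s)$ and $z_s=(\mu_s-m_s)(N+sY)$. Differentiating the densities gives a Tweedie formula with a correction (compare Mousavi-Hosseini et al., 2025):
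$$\nabla\ell_s(N+sY)=s\,z_s+\mathbb E[\xi-aY\mid N+sY].$$
The densities satisfy $\partial_sp_s=-\mathrm{div}(p_s\mu_s)$ and $\partial_s\bar p_s=-\mathrm{div}(\bar p_sm_s)$. They have Gaussian tails, and their logarithmic derivatives grow at most linearly. We may therefore differentiate $\mathcal D(s)=\int p_s\ell_s$ and integrate by parts:
$$\mathcal D'(s)=\mathbb E\langle\nabla\ell_s(N+sY),z_s\rangle\ge s\|z_s\|^2-\sqrt{J_a}\,\|z_s\|\ge\frac s2\|z_s\|^2-\frac{J_a}{2s}.$$

Let $\omega(r)=r/(1+r)^2$. It rises from $0$ to $1/4$ and then falls to $0$, and $\int_0^\infty\omega(r)\,dr/r=1$. The left side of Theorem 4 equals
$$\int_0^\infty r\,\omega(r)\|z_{a+r}\|^2dr\le\int_0^\infty\omega(r)\Big(2\mathcal D'(a+r)+\frac{J_a}{r}\Big)dr\le\frac{\delta_a}2+J_a\le\frac54J_a,$$
where the second inequality is an integration by parts. With (17), this proves the main bound.

*Step 3: the two special cases.* Taking $a=\beta$ in (17) shows that $w\le\beta\sigma^2$. Together with $w\le\sigma\sqrt{2I}$, this settles the case $a=0$. For $a=\beta$, (6) gives $\beta(\beta\sigma^2-w)\le\sqrt{2\delta_a}/\varepsilon$. ∎

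### A.4 Nearly Equidistant Data

**Lemma 10.** *Let $\mathbf W$ have i.i.d. standard Gaussian entries. If $u\ge0$ and $u^2\le2(1-\eta)\log n$ with $\eta\in(0,1)$, then*
$$\mathbb E\Phi(u\mathbf W)\ge\frac{u^2}2-Cn^{-\eta^2/32}\log n.$$

*Proof.* The case $u=0$ is trivial. Let $K_{ij}=e^{uW_{ij}-u^2/2}$, with row averages $\rho_i$ and column averages $\rho'_j$. Truncating at $T=n^{1-\eta/2}$ and tilting the Gaussian gives
$$\mathbb E|\rho_1-1|\le\sqrt{T/n}+2\,\mathbb P\Big(W_{11}>\frac{\log T-u^2/2}{u}\Big)\le3n^{-\eta^2/16}.$$

We round $\mathbf K/n^2$ to a coupling in the manner of Altschuler et al. (2017). The matrix
$$A_{ij}=\frac{K_{ij}}{n^2\max\{1,\rho_i,\rho_j'\}}$$
has row and column sums at most $1/n$. Its total mass is at least $\frac1n\sum_i[\rho_i-(\rho_i-1)_+-(\rho'_i-1)_+]$. The missing mass $\tau\in[0,1]$ thus satisfies $\mathbb E\tau\le\mathbb E|\rho_1-1|$.

Let $\mathbf B$ be the outer product of the row and column deficits divided by $\tau$, with $\mathbf B=0$ if $\tau=0$. Then $\mathbf P=\mathbf A+\mathbf B$ is a coupling. Since $n^2A_{ij}\le K_{ij}$ and $P_{ij}\le1/n$,
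$$P_{ij}\log\frac{n^2P_{ij}}{K_{ij}}\le B_{ij}\Big(1+\log\frac n{K_{ij}}\Big).$$
Summing over $i,j$ gives
$$\frac{u^2}2-\Phi(u\mathbf W)\le\tau\Big(1+\log n+\frac{u^2}2+u\max_{ij}|W_{ij}|\Big).$$
By Cauchy–Schwarz, the right side has mean at most $C\sqrt{\mathbb E\tau}\,\log n$. ∎

**Proof of Theorem 5.** We begin with (4). Here $b=1/\varepsilon$ and $a=\beta$, so $\hat\delta_a=b^2/2-\mathbb E\Phi(\mathbf S)$.

Condition on the data and let $u=b\sqrt{1-\Theta}$. The rows of $\mathbf S$ are then independent centered Gaussian vectors. We follow the interpolation proof of the Sudakov–Fernique inequality (Chatterjee, 2005). Gaussian integration by parts and the zero row sums of $Q^i$ give
$$\frac d{dt}\mathbb E\Phi\big(\sqrt t\,\mathbf S+\sqrt{1-t}\,u\mathbf W\big)=-\frac14\sum_i\sum_{j\ne k}\mathbb E[Q^i_{jk}]\,\big(\beta^2|y_j-y_k|^2-2u^2\big).$$
This is nonnegative by Lemma 9(b) and the definition of $\Theta$. Hence $\mathbb E\Phi(\mathbf S)\ge\mathbb E\Phi(u\mathbf W)$. Applying Lemma 10 and averaging over the data proves (4).

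For (3), we use two elementary facts. Comparison with the uniform matrix shows that $w\ge0$. Comparison of the maximizers for two values of $\varepsilon$ shows that $w$ is nonincreasing in $\varepsilon$.

Let $\eta=\sqrt{32\log\log n/\log n}$. If $\eta\ge1$, the trivial bound $\hat\delta_a\le2\log n$ suffices. Otherwise put $b_0=\sqrt{2(1-\eta)\log n}$.

If $b\le b_0$, then (4) gives $\hat\delta_a\le\theta\log n+C$, which implies (3).

If $b>b_0$, apply that bound and (6) at regularization $1/b_0$. By monotonicity, $w/\sigma\ge b_0-C\sqrt{\theta\log n+1}$. Therefore
$$\hat\delta_a\le2\log n-\frac{b_0w}{\sigma}\le2\eta\log n+C\sqrt{(\theta\log n+1)\log n},$$
which again implies (3). ∎

**Proof of Corollary 6.** Here $b^2=2\max(1,\lambda)^{-2}\log n$.

If $\lambda>1$, (4) with $\eta=1-\lambda^{-2}$ gives $\hat\delta_a\le\delta:=Cd^{-c'}\log n$ for some $c'>0$. If $\lambda\le1$, (3) gives $\hat\delta_a\le\delta:=(\log d)^{-13/4}\log n$ for large $d$. In both cases $\Lambda=O(\log d)$ and $\delta\Lambda^3=o(b^2)$.

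By (6), $w\sim\sigma b$. Consequently
$$(1-\mathcal E)\log n=\hat\delta_a+\frac{bw}{\sigma}-\frac{b^2}2\sim\frac{b^2}2,$$
which gives the limit of $\mathcal E$. By part 3 of Theorem 1, the loss and the curvature each drop by $w+o(\sigma b)\sim\sigma\sqrt{2(1-\mathcal E)\log n}$. ∎
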